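\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\LF}{\mathsf{LF}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\minw}{w_{\min}}
\newcommand{\stw}{w_{\mathrm{st}}}
\newcommand{\ReLU}{\operatorname{ReLU}}

\title{Minimal Width and Direction Reversals\\ in Deep Bidirectional RNN}
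\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidirectional recurrent neural network (BRNN) reads a sequence from both ends.
Deep BRNNs approximate every continuous map between sequences of length $N$ with a width that does not depend on $N$, but the known construction reverses its direction more and more often as the tolerance decreases.
In this study, we ask how many reversals are needed, and we determine how the minimal width depends on the way forward and backward stacks are connected.
Let $d_x$ and $d_y$ be the dimensions of the input and output tokens.
If two opposite stacks run side by side, the minimal width is $d_xN+O(1)$.
If one follows the other, it is $\Theta(\sqrt N)$, and it is $\sqrt{d_xd_yN}+O(1)$ when each stack is required to converge.
With three alternating stacks, width $d_x+d_y$ suffices for ReLU, which improves the bound $d_x+d_y+3$ known for unrestricted BRNNs, and the minimal width is exactly $d_y$ when $d_y>3d_x$.
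Finally, we show that every universal finite wiring of stacks has one of these three orders, which can be read off from its graph.
The lower bounds in $N$ hold at every depth and for every continuous cell.
\end{abstract}

\section{Introduction}
The universal approximation theorem says that a class of networks is dense in a space of target functions.
When the depth is free, the basic quantity attached to an architecture is its \textit{minimal width}, the least width at which the theorem holds.
For sequential data, the main issue is how this quantity grows with the length $N$ of the sequence.

A multi-layer perceptron (MLP) applied to the whole sequence needs a width proportional to $N$ \citep{hanin,johnson}.
\citet{song} showed that recurrence removes this dependence.
A deep recurrent neural network (RNN) of width at most $d_x+d_y+4$ approximates every continuous function whose outputs depend only on the past, and a deep bidirectional RNN (BRNN) of the same width approximates every continuous sequence-to-sequence function.

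Their proof for BRNNs has a feature that does not appear in the statement.
Each cell uses only one of its two directions.
A stack of forward cells followed by a stack of backward cells imitates one hidden node of a shallow MLP, and this is repeated for every node.
Hence the number of reversals of direction grows without bound as the tolerance decreases.
This raises the following question.
\begin{quote}
\textit{How many times must a narrow network reverse its direction, and what width is needed if it reverses fewer times?}
\end{quote}

The question concerns a real design choice.
Some encoders run a forward and a backward stack independently and join them at the top \citep{peters}.
Others place forward layers on top of a single bidirectional layer \citep{wu}, or alternate the direction from layer to layer; see \citet{barone} for an empirical comparison.
In all of these designs, every output can depend on every input, so the receptive field does not distinguish them.

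In this study, we show that the minimal width does.
We call a unidirectional stack of arbitrary depth a \textit{sweep}.
Two parallel sweeps need a width of order $N$, two consecutive sweeps need order $\sqrt N$, and three consecutive sweeps need only a constant.
No other order occurs for any fixed way of connecting finitely many sweeps.
Table \ref{table:summary} collects the bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{lcl}
\toprule
Wiring & Reversals & \multicolumn{1}{c}{Result}\\
\midrule
Parallel sweeps, then an MLP & 0 & $\minw=d_xN+O(1)$\\
\midrule
Forward, backward & 1 & $\frac12\sqrt{d_xd_yN}-O(1)\le\minw\le\sqrt{d_xd_yN}+O(1)$\\
\quad with convergent sweeps & 1 & $\stw=\sqrt{d_xd_yN}+O(1)$\\
\midrule
Forward, backward, forward & 2 & $\minw\le\min\{d_x+d_y,\max\{3d_x+1,d_y\}\}+\gamma(\sigma)$\\
\midrule
Any finite wiring & & $\minw$ is $\Theta(1)$, $\Theta(\sqrt N)$, $\Theta(N)$, or $\infty$\\
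\bottomrule
\end{tabular}
\caption{Minimal width for uniform approximation of all continuous sequence-to-sequence functions. Here $\gamma(\sigma)$ is $0$ for ReLU and $1$ for any other non-degenerate activation $\sigma$. Implied constants do not depend on $N$.}
\label{table:summary}
\end{table}

\subsection{Summary of Contributions}
For continuous targets from $[-1,1]^{d_x\times N}$ to $\bR^{d_y\times N}$ under the uniform norm, we prove the following.
\begin{itemize}
\item A forward sweep followed by a backward sweep has minimal width $\Theta(\sqrt N)$. If the two sweeps must converge separately, the minimal width is $\sqrt{d_xd_yN}$ up to an additive constant (Theorem \ref{thm:two}).
\item Three sweeps are universal with width $d_x+d_y$ for ReLU and $d_x+d_y+1$ for every non-degenerate activation. For ReLU, their minimal width is exactly $d_y$ if $d_y>3d_x$, and exactly $d_x+1$ if $d_y=1$ (Theorem \ref{thm:three}).
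\item We classify all finite wirings of sweeps. The minimal width is bounded in $N$ if and only if some forward sweep feeds a backward sweep and some backward sweep feeds a forward sweep (Theorem \ref{thm:class}).
\item The same classification holds for LSTM and GRU cells (Corollary \ref{cor:gated}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:related} reviews earlier work.
Section \ref{sec:notation} defines wirings and states a lemma that turns simple programs into sweeps; its proof is in Appendix \ref{app:program}.
Sections \ref{sec:two} and \ref{sec:three} treat two and three sweeps.
Section \ref{sec:variants} deals with general wirings and other cells.
We discuss the remaining gaps in Section \ref{sec:discussion} and conclude in Section \ref{sec:conclusion}.

\section{Related Works}
\label{sec:related}
For MLPs under the uniform norm, \citet{hanin} placed the minimal width with ReLU between $d_x+1$ and $d_x+d_y$.
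\citet{johnson} extended the lower bound to other activations, and \citet{kidger} proved the upper bound $d_x+d_y+1$ for non-degenerate ones.
\citet{hwang} approximated the target by an embedding and obtained $\max\{2d_x+1,d_y\}$, plus at most two depending on the activation.
The exact value is tied to problems in differential topology \citep{chu}.
We use the max-min strings of \citet{hanin}, and the embedding step in Section \ref{sec:three} follows the idea of \citet{hwang}.

For BRNNs, introduced by \citet{schuster}, the closest work is that of \citet{song}.
Their bound for the uniform norm is $d_x+d_y+3$ for ReLU or $\tanh$ and $d_x+d_y+4$ in general, and it is the best one we know of.
\citet{kim} lowered the bound for the $L^p$ norm on a cube to $\max\{d_x,d_y,2\}$ for ReLU-like activations.
Neither paper studies how the width depends on the arrangement of the directions.
\citet{turek} compared BRNNs with RNNs whose output is delayed, and \citet{cooper} studied the order of attention and state-space layers in hybrid models.

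Some of our arguments have discrete counterparts.
By a theorem of \citet{elgot}, a rational function on words is a composition of a left-to-right and a right-to-left transducer.
Section \ref{sec:two} finds the intermediate dimension that such a factorization needs for continuous maps.
\citet{burckel} compute maps on finite sets in place with a few passes, although each of their steps may read the whole array.
Our first lower bound combines one long message that ignores the query with one short message for each of about $\sqrt N$ queries.
This pattern is known in communication complexity \citep{nisan,babai}.
We replace counting with the Borsuk--Ulam theorem, as is done for nonlinear widths \citep{devore}.

\section{Terminologies and Notations}
\label{sec:notation}
We follow the notation of \citet{song} where possible.
For $x\in\bR^{d\times N}$, the vector $x[t]$ is the \textit{token} at time $t$, and $x[a:b]=(x[a],\ldots,x[b])$.
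A map between sequences is \textit{past-dependent} if its output at each time $t$ depends only on $x[1:t]$, and \textit{future-dependent} if it depends only on $x[t:N]$.
It is \textit{token-wise} if it applies one and the same function to every token.
The norm $\|\cdot\|$ is the maximum norm.

Input tokens lie in $K=[-1,1]^{d_x}$.
The upper bounds carry over to any compact set by scaling and the Tietze extension theorem, which we also use without comment to extend continuous functions from compact sets.
The activation $\sigma$ is always \textit{non-degenerate}: it is continuous, is not a polynomial, and is continuously differentiable at some $z_0$ with $\sigma'(z_0)\ne0$.
We put $\gamma(\sigma)=0$ for ReLU and $\gamma(\sigma)=1$ otherwise.

\begin{itemize}
\item \textbf{Cell.}
A \textit{forward cell} of width $w$ maps $X\in\bR^{w\times N}$ to the sequence
\begin{equation}
\label{eq:cell}
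\cR(X)[t]=\sigma\left(A\cR(X)[t-1]+BX[t]+\theta\right),\qquad \cR(X)[0]=0,
\end{equation}
where $A,B\in\bR^{w\times w}$ and $\theta\in\bR^w$.
A \textit{backward cell} is defined in the same way with time reversed.
A \textit{token-wise cell} has $A=0$.

\item \textbf{Sweep.}
A \textit{forward sweep} of width $w$ is a finite composition of forward cells and token-wise affine maps of $\bR^{w\times N}$.
A \textit{backward sweep} and a \textit{token-wise MLP} use backward and token-wise cells instead.
The depth is unrestricted.

\item \textbf{Wiring.}
A \textit{wiring} $G$ is a finite directed acyclic graph with one source and one sink, whose other vertices are labeled $\sF$, $\sB$, or $\sT$.
We write $|G|$ for its number of vertices.
A wiring that is a path is named by its labels, such as $\sF\sB$ or $\sF\sB\sF$.
In the \textit{late fusion} wiring $\LF$, the source feeds an $\sF$ and a $\sB$ vertex, both of which feed a $\sT$ vertex, which feeds the sink.

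\item \textbf{Network.}
In a \textit{network of width $w$ on $G$}, the source outputs $x$.
A labeled vertex concatenates the outputs of its predecessors token by token and maps them to $\bR^{w\times N}$ by a token-wise affine map.
It then applies a forward sweep ($\sF$), a backward sweep ($\sB$), or a token-wise MLP ($\sT$).
The sink concatenates its inputs and applies a token-wise affine map to $\bR^{d_y\times N}$.
\end{itemize}
The \textit{minimal width} $\minw(G,N)$ is the least $w$ for which these networks are dense in $C(K^N,\bR^{d_y\times N})$, or $\infty$ if there is none.

\begin{remark}
\label{rem:brnn}
A BRNN cell of \citet{song} outputs $W\cR(X)[t]+\bar W\bar\cR(X)[t]$ for a forward cell $\cR$ and a backward cell $\bar\cR$.
If we set the weight matrices inside one of the two cells to zero, its term can be made any constant vector.
Thus a unidirectional cell with token-wise affine maps before and after it is a BRNN cell.
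Every upper bound for a path is therefore also an upper bound for their BRNNs.
\end{remark}

To construct sweeps, we view $X\in\bR^{w\times N}$ as an array.
A \textit{register} is a pair $r=(t,i)$ of a time and a \textit{channel}, and its content is $X_r=X[t]_i$.

\begin{definition}
\label{def:program}
Let $r=(t,i)$ be a register, let $V\not\ni r$ be a set of registers at times at most $t$, and let $\phi:\bR^V\to\bR$ be continuous.
The \textit{forward assignment} given by these data replaces $X_r$ with $\phi(X_V)$.
If $V$ meets channel $i$, it also \textit{clears} the registers $(s,i)$ with $s>t$, that is, sets them to zero.
Nothing else changes.
A \textit{forward program} is a finite composition of forward assignments.
Backward assignments and programs are defined with time reversed.
\end{definition}

The clearing rule comes from weight sharing: a cell that reads the past of a channel into that same channel also disturbs its future.
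A copy from one channel to another clears nothing.

\begin{lemma}
\label{lem:program}
Let $w\ge2$, and let $\Pi$ be a forward program on $\bR^{w\times N}$.
Then there are forward sweeps of width $w+\gamma(\sigma)$ that converge locally uniformly to $\Pi$ if $\gamma(\sigma)=0$, and to $(X,z)\mapsto(\Pi(X),0)$ if $\gamma(\sigma)=1$.
The same holds for backward programs and sweeps.
\end{lemma}

The complete proof is in Appendix \ref{app:program}.
In outline, linearized cells generate the invertible linear filters and all time-dependent translations.
Conjugating ReLU by these maps replaces one register with the maximum of itself and an affine function of the others, and repeated maxima and minima approximate any $\phi$.

We will use four classical facts, in which $\dim$ is the covering dimension.
The first is the Borsuk--Ulam theorem, and the others are Theorems VI~7, VI~2, and V~2 of \citet{hw}.
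\begin{itemize}
\item[(T1)] If $q<M$ and $g:[-1,1]^M\to\bR^q$ is continuous, then $g(u)=g(-u)$ for some $u$ with $\|u\|=1$.
\item[(T2)] If $q<M$, every continuous map $[-1,1]^M\to\bR^q$ has a fiber of dimension at least $M-q$.
\item[(T3)] If $Z$ is a compact metric space with $\dim Z\ge q$, there is a continuous $g:Z\to\bR^q$ such that every continuous map sufficiently close to $g$ has a zero.
\item[(T4)] Injective maps are dense in $C([-1,1]^M,\bR^{2M+1})$.
\end{itemize}
Finally, we fix points $v_1,v_2,\ldots\in K$ and continuous functions $\lambda_j:K\to[0,1]$ with pairwise disjoint supports and $\lambda_j(v_j)=1$.
In the lower bounds, the value $v_j$ of the last token serves as the $j$-th query.

\section{Minimal Width of Two Sweeps}
\label{sec:two}
Write a network on $\sF\sB$ as $\Psi\circ\Phi$, where $\Phi:K^N\to\bR^{w\times N}$ is the output of the forward sweep and $\Psi$ is the rest of the network.
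The \textit{stable minimal width} $\stw(N)$ is the least $w$ such that every continuous target is a uniform limit of networks $\Psi_j\circ\Phi_j$ in which both $\Phi_j$ and $\Psi_j$ converge locally uniformly.
By the Arzel\`a--Ascoli theorem, it is equivalent to ask that both families be locally bounded and equicontinuous.

\begin{theorem}[Minimal width of two sweeps]
\label{thm:two}
Let $N>\max\{d_x,d_y\}$. Then
\begin{equation}
\label{eq:two}
\frac12\sqrt{d_xd_y(N-1)}-\frac{d_y}4\le\minw(\sF\sB,N)\le\stw(N)\le\left\lceil\sqrt{d_xd_yN}\right\rceil+\max\{d_x,d_y\}+\gamma(\sigma).
\end{equation}
Moreover,
\begin{equation}
\label{eq:stable}
\stw(N)\ge\sqrt{d_xd_y(N-1)}-\frac{d_y}2 .
\end{equation}
\end{theorem}

The square root comes from the place where the direction turns.
After the forward sweep, only the last token has seen the whole input, and it can store about $w/d_y$ finished outputs.
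The backward sweep has to read about $d_xN/w$ tokens before it knows the whole input, and it must emit outputs meanwhile.
The stored outputs last long enough when $w/d_y\ge d_xN/w$.

Subsection \ref{sub:upper} turns this into a construction, and Subsection \ref{sub:lower} proves the lower bounds.
Throughout the section, $N>\max\{d_x,d_y\}$.

\subsection{Construction}
\label{sub:upper}
\begin{lemma}
\label{lem:two_upper}
Let $w=\lceil\sqrt{d_xd_yN}\rceil+\max\{d_x,d_y\}$, and let $f:K^N\to\bR^{d_y\times N}$ be continuous.
If the first $d_x$ channels initially hold $x\in K^N$, then a forward program followed by a backward program on $\bR^{w\times N}$ leaves $f(x)$ in the next $d_y$ channels.
\end{lemma}
\begin{proof}
Call these two groups the input and output channels.
Put $k=\lfloor\sqrt{d_xN/d_y}\rfloor+1$ and $\tau=N-k+1$.
Since $1<d_xN/d_y<N^2$, we have $2\le k\le N$, and the choice of $w$ gives
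\begin{equation}
\label{eq:capacity}
w\ge d_x+(k-1)d_y,\qquad k(w-d_y)\ge d_xN .
\end{equation}
By the first inequality, we can reserve $(k-1)d_y$ registers at time $N$ outside the input channels, including all output registers at that time.
We also reserve the output registers at time $\tau$.
By the second inequality, the number of unreserved registers at times $\tau,\ldots,N$ outside the input channels is
\[
k(w-d_x)-kd_y\ge(N-k)d_x=(\tau-1)d_x .
\]

The forward program copies $x[1:\tau-1]$ into these unreserved registers.
It also writes $f(x)[\tau+1:N]$ into the reserved registers at time $N$, with $f(x)[N]$ in the output channels.
These assignments read the input channels and write elsewhere, so they clear nothing.
Now every coordinate of $x$ is held in an unreserved register at a time at least $\tau$.

The backward program first writes $f(x)[t]$ into the output channels for $t=\tau,\tau-1,\ldots,1$, reading the stored coordinates of $x$.
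Each such assignment can clear only output registers at earlier times, which hold no stored data and are written afterward.
Then, for $\tau<t<N$, the program copies $f(x)[t]$ from time $N$ into the output channels at time $t$.
The sources of these copies lie outside the output channels, so nothing is cleared.
\end{proof}

\subsection{Lower bounds}
\label{sub:lower}
Put $M=(N-1)d_x$ and write $x=(u,v)$, where $u=x[1:N-1]\in[-1,1]^M$ and $v=x[N]$.
If $\Phi:K^N\to\bR^{w\times N}$ is past-dependent and $1\le k\le N$, then
\begin{equation}
\label{eq:b}
b_k(u)\coloneqq\Phi(u,v)[N-k+1:N-1]\in\bR^{(k-1)w}
\end{equation}
does not depend on $v$.
If $\Psi$ is future-dependent, the last $k$ tokens of $\Psi(\Phi(u,v))$ are determined by $b_k(u)$ and $\Phi(u,v)[N]$.
Apart from continuity, this is all that we use about the network.

The first hard target is a recall task.
The last token selects a block of the earlier input, which must be written at the end of the output.

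\begin{lemma}
\label{lem:two_lower}
There is a continuous $f:K^N\to[-1,1]^{d_y\times N}$ with the following property.
If $w<\frac12\sqrt{d_yM}-\frac{d_y}4$, the map $\Phi:K^N\to\bR^{w\times N}$ is continuous and past-dependent, and $\Psi$ is future-dependent, then
\[
\sup_{x\in K^N}\|f(x)-\Psi(\Phi(x))\|\ge1 .
\]
\end{lemma}
\begin{proof}
Put $a=\sqrt{M/d_y}$ and $k=\lceil a\rceil$, so that $k\le N$ and $k^2d_y\ge M$.
Pad $u$ with zeros and split it into $k$ blocks $u^{(1)},\ldots,u^{(k)}\in\bR^{d_y\times k}$.
Define
\[
f(u,v)[N-k+1:N]=\sum_{j=1}^k\lambda_j(v)u^{(j)},
\]
and let the other output tokens be zero.

The hypothesis reads $w<d_y(2a-1)/4$, so $(2k-1)w\le(2a+1)w<d_ya^2=M$.
Hence (T1) applies to the map
\[
u\mapsto\bigl(b_k(u),\Phi(u,v_1)[N],\ldots,\Phi(u,v_k)[N]\bigr)\in\bR^{(2k-1)w}
\]
and gives a point $u$ with $\|u\|=1$ at which it takes the same value as at $-u$.
Choose $j$ with $\|u^{(j)}\|=1$.
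The last $k$ tokens of $\Psi\circ\Phi$ agree at $(u,v_j)$ and $(-u,v_j)$, whereas those of $f$ are $u^{(j)}$ and $-u^{(j)}$.
The error at one of the two inputs is at least $1$.
\end{proof}

Thus a network below this width does no better than the zero function.
To gain the remaining factor of two in the stable case, we let the query select a function of $u$ from a dense family.

\begin{lemma}
\label{lem:stable_lower}
Let $w<\sqrt{d_yM}-\frac{d_y}2$.
Then some continuous $f:K^N\to\bR^{d_y\times N}$ is not of the form $\Psi\circ\Phi$ with $\Phi:K^N\to\bR^{w\times N}$ continuous and past-dependent and $\Psi:\bR^{w\times N}\to\bR^{d_y\times N}$ continuous and future-dependent.
\end{lemma}
\begin{proof}
Put $k=\lfloor w/d_y\rfloor+1$.
Then $kd_y\ge w+1$, and $k\le N$ because $w/d_y<\sqrt{M/d_y}<N$.
Also
\[
kw\le\frac{w(w+d_y)}{d_y}<\frac{(w+d_y/2)^2}{d_y}<M .
\]
Let $g_1,g_2,\ldots$ be dense in $C([-1,1]^M,\bR^{w+1})$, and put $c_j=2^{-j}/(1+\sup\|g_j\|)$.
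Choose $w+1$ coordinates in the last $k$ output tokens.
Let $f(u,v)$ equal $\sum_jc_j\lambda_j(v)g_j(u)$ in these coordinates and zero in all others.
The series converges uniformly, so $f$ is continuous.

Suppose that $f=\Psi\circ\Phi$.
By (T2), the map $b_k$ has a fiber $Z$ with
\[
\dim Z\ge M-(k-1)w\ge w+1 .
\]
Since $b_k$ is constant on $Z$, there is a continuous $H:\bR^w\to\bR^{w+1}$, obtained from $\Psi$ by fixing all its arguments except the last token, such that
\begin{equation}
\label{eq:factor}
c_jg_j(u)=H\bigl(\Phi(u,v_j)[N]\bigr)\qquad\text{for all }u\in Z\text{ and all }j.
\end{equation}
On any compact set, $H$ is a uniform limit of polynomial maps $\bR^w\to\bR^{w+1}$.
The image of such a map has measure zero, so it misses the origin after an arbitrarily small translation.
By \eqref{eq:factor}, each $g_j|_Z$ is therefore a uniform limit of continuous maps without zeros.
The maps $g_j|_Z$ are dense in $C(Z,\bR^{w+1})$ by the Tietze theorem, so the maps without zeros are dense as well.
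This contradicts (T3).
\end{proof}

\subsection{Proof of Theorem \ref{thm:two}}
\begin{proof}
The first inequality in \eqref{eq:two} follows from Lemma \ref{lem:two_lower}, and the second from the definitions.
For the third, apply Lemma \ref{lem:program} to the two programs of Lemma \ref{lem:two_upper}.
The resulting sweeps converge locally uniformly, so the networks converge to $f$ uniformly on $K^N$.

For \eqref{eq:stable}, suppose that $\Psi_j\circ\Phi_j\to f$, $\Phi_j\to\Phi$, and $\Psi_j\to\Psi$ locally uniformly.
Then $\Phi$ is continuous and past-dependent, $\Psi$ is continuous and future-dependent, and $f=\Psi\circ\Phi$.
By Lemma \ref{lem:stable_lower}, this is possible for every $f$ only if $w\ge\sqrt{d_yM}-d_y/2$.
\end{proof}

\section{Minimal Width of Three Sweeps}
\label{sec:three}
One more reversal removes the dependence on $N$.

\begin{theorem}[Universal approximation theorem with three sweeps]
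\label{thm:three}
For every $N\ge1$,
\begin{equation}
\label{eq:three}
\minw(\sF\sB\sF,N)\le\min\bigl\{d_x+d_y,\max\{3d_x+1,d_y\}\bigr\}+\gamma(\sigma).
\end{equation}
For ReLU, equality holds if $d_y=1$ or $d_y>3d_x$.
\end{theorem}

With a third sweep, an output no longer has to be computed at the time when it is due.
The first sweep packs the input into the late registers.
The second reads it and writes the outputs into the early registers.
The third moves the outputs to their places.
When $d_y$ is large, the second sweep only needs to write enough outputs to determine the input, and the third computes the rest from them.

\begin{proof}
Let $w$ be the minimum in \eqref{eq:three}.
Equivalently, $w=\max\{d_y,\,d_x+\min\{d_y,2d_x+1\}\}$.
Put $\kappa=\min\{Nd_y,2Nd_x+1\}$.
Then $w\ge2$, $w\ge d_y$, and $N(w-d_x)\ge\kappa$.

Order the $Nw$ registers by time, breaking ties by channel, and define the following sets.
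\begin{itemize}
\item $\cI$ consists of the registers in the first $d_x$ channels, which initially hold $x$.
\item $\cO$ consists of the registers in the first $d_y$ channels, which must finally hold $f(x)$. For $r\in\cO$, let $f_r$ be the corresponding coordinate of the target $f$.
\item $\cO_0$ consists of the first $\kappa$ registers of $\cO$.
\item $\cD$ consists of the last $Nd_x$ registers, and $\cE$ of all the others. Thus $|\cE|\ge\kappa$.
\end{itemize}
If $\cO_0\ne\cO$, then $\kappa=2Nd_x+1$.
By (T4), after an arbitrarily small change of $f$, we may then assume that $(f_r)_{r\in\cO_0}$ is injective on $K^N$.
In either case, every coordinate of $f$ is a continuous function of $(f_r)_{r\in\cO_0}$.

\textit{First program (forward).}
Since $|\cI|=|\cD|$, we can copy the registers of $\cI\setminus\cD$ bijectively to those of $\cD\setminus\cI$.
Each source precedes its destination and lies in a different channel, so these are forward assignments that clear nothing.
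Now $\cD$ holds all coordinates of $x$.

\textit{Second program (backward).}
Choose an injection $\iota:\cO_0\to\cE$ such that $\iota(r)=r$ for $r\in\cO_0\cap\cE$ and $\iota(r)\notin\cO$ for $r\in\cO_0\cap\cD$.
To see that one exists, suppose that $\cO_0\cap\cD$ is nonempty.
Then $\cO\cap\cE\subseteq\cO_0$, and hence
\[
|\cE\setminus\cO|=|\cE|-|\cO_0\cap\cE|\ge\kappa-|\cO_0\cap\cE|=|\cO_0\cap\cD| .
\]
For each $r\in\cO_0$, in decreasing order of $\iota(r)$, write $f_r(x)$ into $\iota(r)$, reading $\cD$.
These are backward assignments because $\cE$ precedes $\cD$.
Each can clear only registers that precede its destination, so it destroys neither $\cD$ nor a value already written.

\textit{Third program (forward).}
For each $r\in\cO_0\cap\cD$, copy $\iota(r)$ to $r$.
The source precedes the destination and lies in a different channel, so nothing is cleared.
Now each $r\in\cO_0$ holds $f_r(x)$.
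Next, for each $r\in\cO\setminus\cO_0$ in increasing order, write $f_r(x)$ into $r$, reading $\cO_0$.
Each assignment can clear only later registers of $\cO$, which are written afterward.

The three programs leave $f(x)$ in $\cO$, and Lemma \ref{lem:program} gives \eqref{eq:three}.

It remains to prove the cases of equality.
The output tokens of a network of width $w$ on a path lie in an affine subspace of dimension at most $w$, so $\minw\ge d_y$.
This settles the case $d_y>3d_x$.

For $d_y=1$, we adapt the argument of \citet{johnson} to show that width $d_x$ is insufficient.
Given a ReLU network of that width, perturb the token-wise affine maps of $\bR^{d_x}$ and the matrices $B$ in \eqref{eq:cell} to be invertible, and replace ReLU with $\max\{z,\delta z\}$ for a small $\delta>0$.
Every cell becomes a homeomorphism of $\bR^{d_x\times N}$, since its input can be recovered token by token.
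Each output is then an affine function of a homeomorphism, so its maximum over $K^N$ is attained on the boundary.
This property passes to uniform limits, and it fails for $1-\|x\|$.
\end{proof}

By Remark \ref{rem:brnn}, and since the bound $\minw\ge d_y$ holds for BRNNs for the same reason, we obtain the following.

\begin{corollary}
\label{cor:brnn}
The minimal width of the deep BRNNs of \citet{song} for uniform approximation is at most $d_x+d_y+\gamma(\sigma)$.
For ReLU and $d_y>3d_x$, it equals $d_y$ for every $N$.
\end{corollary}

\section{Variants of Wiring and Cell}
\label{sec:variants}
We now allow branches, skip connections, and any fixed number of sweeps.
We say that a wiring \textit{contains} $\sF\sB$ if it has a directed path from an $\sF$ vertex to a $\sB$ vertex, and we define containing $\sB\sF$ likewise.

\begin{theorem}[Classification of wirings]
\label{thm:class}
Fix $d_x$, $d_y$, $\sigma$, and a wiring $G$.
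\begin{enumerate}
\item[(a)] If $G$ contains both $\sF\sB$ and $\sB\sF$, then $\minw(G,N)\le4d_x+2d_y+\gamma(\sigma)$ for all $N$.
\item[(b)] If $G$ contains exactly one of them, then $\minw(G,N)=\Theta(\sqrt N)$.
\item[(c)] If $G$ contains neither, but some $\sT$ vertex is reachable from both an $\sF$ vertex and a $\sB$ vertex, then $\minw(G,N)=\Theta(N)$. For late fusion and $N\ge3$,
\[
(N-2)d_x\le\minw(\LF,N)\le Nd_x+d_y+1+\gamma(\sigma).
\]
\item[(d)] In the remaining case, $\minw(G,N)=\infty$ for $N\ge3$.
\end{enumerate}
\end{theorem}

The two reversals in (a) need not lie on a common path.
For (c), we need one more lower bound.

\begin{lemma}
\label{lem:fusion}
For $N\ge3$, there is a continuous $f:K^N\to[-1,1]^{d_y\times N}$ with the following property.
Let $w<(N-2)d_x$, and let $\Phi:K^N\to\bR^{w\times N}$ be continuous and past-dependent.
If $\cN(x)[N-1]$ is determined by $\Phi(x)[N-1]$ and $x[N-1:N]$, then $\sup_x\|f(x)-\cN(x)\|\ge1$.
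\end{lemma}
\begin{proof}
Write $u=x[1:N-2]\in[-1,1]^{(N-2)d_x}$.
Let $f(x)[N-1]_1=\sum_j\lambda_j(x[N])u_j$, and let all other outputs be zero.
The map $u\mapsto\Phi(u,0,v)[N-1]$ does not depend on $v$.
By (T1), it takes the same value at some $u$ and $-u$ with $|u_j|=1$ for some $j$.
Then $\cN(x)[N-1]$ is the same at $(u,0,v_j)$ and $(-u,0,v_j)$, whereas the targets differ by $2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
A vertex may apply the identity, so data can be carried along any directed path.
Computations that use disjoint groups of channels can be carried along different paths at once, and a vertex shared by them runs their programs one after another.
By Lemma \ref{lem:program}, it suffices for the upper bounds to describe these programs.

For the lower bounds, let $\Phi(x)$ be the concatenated outputs of the source and of all labeled vertices that are neither labeled $\sB$ nor reachable from a $\sB$ vertex.
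This map is continuous and past-dependent, and its tokens have dimension at most $d_x+|G|w$.
Define the future-dependent map $\bar\Phi$ in the same way with $\sF$ in place of $\sB$.

(a) Put $\tau=\lceil N/2\rceil$.
Take a path from the source to the sink that visits an $\sF$ vertex and later a $\sB$ vertex, and use $2d_x+d_y$ channels along it.
For each $s<\tau$, the forward program copies $x[s]$ into the second group of $d_x$ channels at time $s+\tau-1$, which lies between $\tau$ and $N$.
All of $x$ is now held at times at least $\tau$.
The backward program writes $f(x)[t]$ into the last $d_y$ channels for $t\le\tau$, leaving zeros for $t>\tau$.
The time-reversed construction can serve all $t\ge N+1-\tau$, and hence all $t>\tau$.
We run it for these $t$ on a path through $\sB\sF$ with another $2d_x+d_y$ channels.
The sink adds the two results.

(b) By symmetry, assume that $G$ contains $\sF\sB$ but not $\sB\sF$.
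The upper bound follows from Lemma \ref{lem:two_upper}.
Every $\sF$ vertex contributes to $\Phi$, so all remaining labeled vertices are labeled $\sB$ or $\sT$.
Hence the network equals $\Psi\circ\Phi$ for a future-dependent $\Psi$.
By Lemma \ref{lem:two_lower}, universality for $N>\max\{d_x,d_y\}$ requires
\[
d_x+|G|w\ge\tfrac12\sqrt{d_xd_y(N-1)}-\tfrac{d_y}4 .
\]

(c) A labeled vertex that contributes to neither $\Phi$ nor $\bar\Phi$ must be labeled $\sT$, since $G$ contains neither $\sF\sB$ nor $\sB\sF$.
Thus the output at time $t$ is determined by $\Phi(x)[t]$ and $\bar\Phi(x)[t]$, and Lemma \ref{lem:fusion} gives $d_x+|G|w\ge(N-2)d_x$.
For $\LF$, we may apply the lemma to the output of the $\sF$ vertex alone, which gives $w\ge(N-2)d_x$.

Conversely, by copying from the input channels and writing constants, a forward and a backward program produce at time $t$ the vectors
\[
(x[t],x[t-1],\ldots,x[1],0,\ldots,0,t)\quad\text{and}\quad(x[t],0,\ldots,0,x[N],\ldots,x[t+1],0)
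\]
in $\bR^{Nd_x+1}$.
Carry both to a common $\sT$ vertex, whose affine map combines them into
\[
(x[t],\ldots,x[1],x[N],\ldots,x[t+1],t).
\]
This vector is a continuous injective function of $(x,t)\in K^N\times\{1,\ldots,N\}$, so $f(x)[t]$ is a continuous function of it.
For sequences of length one, a sweep is an MLP.
Lemma \ref{lem:program} therefore provides a token-wise MLP of width $Nd_x+1+d_y+\gamma(\sigma)$ that approximates this function.
This width suffices for $\LF$.
Twice this width suffices in general, where the two routes may share vertices.

(d) In this case, every vertex other than the sink contributes to $\Phi$ or $\bar\Phi$.
The output at time $2$ is then a function of $x[1:2]$ plus a function of $x[2:N]$.
Its alternating sum over the four choices $x[1]_1=\pm1$, $x[3]_1=\pm1$, with all other coordinates zero, vanishes.
For the target $x[1]_1x[3]_1$ that sum is $4$, so the error is at least $1$.
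\end{proof}

\begin{corollary}[LSTM and GRU]
\label{cor:gated}
If the sweeps are built from LSTM or GRU cells as defined by \citet{song}, then Theorems \ref{thm:two} and \ref{thm:class} and the bound \eqref{eq:three} hold with $\gamma(\sigma)$ replaced by $1$.
\end{corollary}
\begin{proof}
The lower bounds use only that forward sweeps are continuous and past-dependent and that backward sweeps are continuous and future-dependent.
For the upper bounds, \citet[Section 6]{song} show that, with suitably frozen gates, LSTM cells approximate any cell \eqref{eq:cell} of the same width with activation $\frac12\tanh(\frac12\tanh(\cdot))$, and GRU cells do so with activation $\tanh$.
Both activations are non-degenerate.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Reading a sequence in both directions does not by itself make the minimal width independent of the length.
Late fusion needs the same width, up to an additive constant, as an MLP with a single output on the flattened sequence.
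One reversal reduces the order to $\sqrt N$, and neither depth nor gating reduces it further.
Since the lower bounds in $N$ use only continuity and the direction of dependence, they also apply to time-varying weights, state-space layers, and attention with a one-sided mask.
They do rely on the uniform norm.
Under the $L^p$ norm, a single number can encode a quantized sequence \citep{song,kim}.

Two gaps remain.
First, without stability, we determine $\minw(\sF\sB,N)$ only up to an asymptotic factor of two.
The proof of Lemma \ref{lem:stable_lower} does not extend directly, because all fibers of a map can be approximately low-dimensional even when (T2) forces one of them to be high-dimensional \citep[Theorem 2.2]{balitskiy}.
Second, we do not determine the exact width of three ReLU sweeps for $2\le d_y\le3d_x$.
For $N=1$, this is the minimal width problem for MLPs, whose topological difficulty is discussed by \citet{chu}.
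We have also made no attempt to control the depth.

\section{Conclusion}
\label{sec:conclusion}
In this study, we determined how the arrangement of forward and backward layers affects the minimal width of a deep bidirectional network.
Every universal finite wiring has a minimal width of order $1$, $\sqrt N$, or $N$, according to whether it contains both kinds of reversal, one kind, or neither.
Along a single path, two reversals are necessary and sufficient for a width independent of the length, and they already give a smaller width than was known with unlimited reversals.

\appendix
\section{Proof of Lemma \ref{lem:program}}
\label{app:program}
By symmetry, it suffices to treat forward programs.
Let $\cS_w$ be the set of locally uniform limits of forward sweeps of width $w$.
It is closed under composition and under locally uniform limits.
We write $X_i\in\bR^N$ for the $i$-th channel of $X$, and $\one$ for a vector of ones.
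The \textit{delay} $S$ on $\bR^N$ is given by $(S\xi)[1]=0$ and $(S\xi)[t]=\xi[t-1]$ for $t\ge2$, and it acts on arrays channel by channel.
Since $S^N=0$, a polynomial in $S$ is invertible exactly when its constant term is nonzero.
We then call it a \textit{unit}.

\paragraph{Step 1: Linear cells.}
We show that $\cS_w$ contains $(I-AS)^{-1}$ for every $A\in\bR^{w\times w}$, as well as the map that applies $\sigma$ to one channel and fixes the others.
We linearize the activation as in \citet{kidger} and \citet{song}.
Put $s_0=\sigma(z_0)$, $s_1=\sigma'(z_0)$, and
\[
\sigma_\delta(z)=\frac{\sigma(z_0+\delta z)-s_0}{\delta s_1},
\]
which converges locally uniformly to $z$ as $\delta\to0$.
A token-wise cell followed by an affine map can apply $\sigma$ to one channel and $\sigma_\delta$ to the others.
This proves the second claim.

For the first, take the cell with recurrent matrix $A/s_1$, input matrix $\delta I$, and bias $z_0\one-(s_0/s_1)A\one$.
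Follow it by $h\mapsto(h-s_0\one)/(\delta s_1)$.
The output $Y$ satisfies
\begin{equation}
\label{eq:linear}
Y[1]=\sigma_\delta\Bigl(X[1]-\frac{s_0}{\delta s_1}A\one\Bigr),\qquad Y[t]=\sigma_\delta\bigl(AY[t-1]+X[t]\bigr)\quad(t\ge2).
\end{equation}
If $s_0\ne0$, the zero initial state causes an offset at $t=1$, which we remove as follows.
Taking $A=\delta A'$ in \eqref{eq:linear} and letting $\delta\to0$ shows that $\cS_w$ contains the translation of the first token by $-(s_0/s_1)A'\one$.
This vector is arbitrary.
For any $A$ and $\delta$, we can therefore cancel the offset by such a translation before the cell.
Hence, for every value of $s_0$, the set $\cS_w$ contains the map defined by $Y[0]=0$ and $Y[t]=\sigma_\delta(AY[t-1]+X[t])$.
As $\delta\to0$, this map converges to $(I-AS)^{-1}$, by induction on $t$.

\paragraph{Step 2: Filters and translations.}
Let $w\ge2$. We show that $\cS_w$ contains
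\begin{enumerate}
\item[(i)] the multiplication of one channel by any unit,
\item[(ii)] the addition of $p(S)X_j$ to $X_i$, for any $j\ne i$ and any polynomial $p$,
\item[(iii)] every translation of $\bR^{w\times N}$.
\end{enumerate}
For $a,b\in\bR$, consider the following identity on two channels, with the other channels left fixed:
\[
\begin{bmatrix}1&0\\-S&1\end{bmatrix}
\begin{bmatrix}1+aS&bS\\-S&1\end{bmatrix}^{-1}
\begin{bmatrix}1&bS\\0&1\end{bmatrix}
=\begin{bmatrix}(1+aS+bS^2)^{-1}&0\\0&1\end{bmatrix}.
\]
Each factor on the left has the form $(I-AS)^{-1}$, so the right side lies in $\cS_w$.
The inverse of a unit is a real polynomial in $S$ with nonzero constant term, and hence a nonzero constant times a product of factors $1+aS+bS^2$.
This proves (i).

Adding $X_j$ or $\one$ to $X_i$ is a token-wise affine map.
Conjugating it by the multiplication of channel $i$ by a unit $p(S)$ gives the addition of $p(S)X_j$ or $p(S)\one$.
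Every polynomial is a sum of two units, and the vectors $\one,S\one,\ldots,S^{N-1}\one$ span $\bR^N$.
This proves (ii) and (iii).

\paragraph{Step 3: ReLU on one register.}
Let $\cM$ be the set of continuous maps $\Pi$ of $\bR^{w\times N}$ that satisfy the conclusion of the lemma.
It is closed under composition and locally uniform limits.
It contains the maps (i)--(iii), by Step 2 in width $w+\gamma(\sigma)$ and because setting the extra channel to zero is token-wise affine.

We claim that $\cM$ contains the map that applies ReLU to channel $i$.
For $\sigma=\ReLU$, this follows from Step 1.
Otherwise, we can write $aX_i+b\one$ into the extra channel, apply $\sigma$ there, add a multiple of the result to $X_i$, and reset the extra channel.
Thus $\cM$ contains the application of $\xi\mapsto\xi+c\sigma(a\xi+b)$ to channel $i$, for any $a,b,c\in\bR$.
It remains to approximate ReLU by compositions of these scalar functions.

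Fix $C>0$ and $T\ge2$.
By \citet[Theorem 1]{leshno}, the functions $\sigma(a\xi+b)$ span a dense subspace of the continuous functions on a compact interval.
Choose $\psi(\xi)=\sum_jc_j\sigma(a_j\xi+b_j)$ within $T^{-2}$ of $\max\{-\xi,0\}$ on $[-C-1,C+1]$.
For an integer $k>T$, put $\eta=T/k$, and let $\rho$ be the composition of the functions $\xi\mapsto\xi+\eta c_j\sigma(a_j\xi+b_j)$.
By continuity of $\sigma$, we have $\rho(\xi)=\xi+\eta\psi(\xi)+o(\eta)$ uniformly on this interval.
For large $k$, it follows that
\[
|\rho-\rho_0|\le2\eta T^{-2}\ \text{ on }[-C-1,C+1],\qquad\text{where }\rho_0(\xi)=\max\{\xi,(1-\eta)\xi\}.
\]
The function $\rho_0$ is $1$-Lipschitz and maps $[-C,C]$ into itself.
By induction on $l\le k$, the $l$-th iterates of $\rho$ and $\rho_0$ differ on $[-C,C]$ by at most $2l\eta T^{-2}\le2/T\le1$.
The $k$-th iterate of $\rho_0$ is within $C(1-\eta)^k\le Ce^{-T}$ of ReLU on $[-C,C]$.
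Since $T$ and $C$ are arbitrary, the claim follows.

Now let $r=(t,i)$.
Add a constant to all other registers of channel $i$, apply ReLU to the channel, and subtract the constant again.
As the constant tends to infinity, we see that $\cM$ contains the map $\pi_r$ that applies ReLU to $X_r$ alone.

\paragraph{Step 4: Assignments.}
Let $r=(t,i)$, $V$, and $\phi$ be as in Definition \ref{def:program}.
For an affine function $\ell(X_V)=c_0+\sum_{(s,j)\in V}c_{s,j}X[s]_j$, let $L$ replace channel $i$ with
\[
X_i-\sum_{(s,j)\in V}c_{s,j}S^{t-s}X_j-c_0\one
\]
and fix the other channels.
Then $L(X)_r=X_r-\ell(X_V)$.
The coefficient of $X_i$ is $p(S)=1-\sum_{s:(s,i)\in V}c_{s,i}S^{t-s}$, which has constant term $1$ because $r\notin V$.
Hence $L$ and $L^{-1}$ are compositions of the maps (i)--(iii).
The map $L^{-1}\circ\pi_r\circ L\in\cM$ adds
\[
\max\{\ell(X_V)-X_r,0\}\;p(S)^{-1}e_t
\]
to channel $i$, where $e_t$ is the $t$-th standard basis vector of $\bR^N$.
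The vector $p(S)^{-1}e_t$ is zero before time $t$ and is $1$ at time $t$.
It equals $e_t$ if $V$ does not meet channel $i$.
Thus this map replaces $X_r$ with $\max\{X_r,\ell(X_V)\}$.
Apart from $X_r$, it can change only the later registers of channel $i$, and only if $V$ meets that channel.
In particular, it fixes $X_V$.
Using $X\mapsto-\pi_r(-X)$ in place of $\pi_r$ gives the minimum instead.
Taking first the maximum and then the minimum with the same $\ell$ sets $X_r$ to $\ell(X_V)$.

A \textit{max-min string} is a function obtained from an affine function by repeatedly taking the maximum or minimum with another affine function.
We have shown that a map in $\cM$ writes any given max-min string of $X_V$ into $r$.
If $V$ meets channel $i$, we then clear the later registers of that channel one at a time, using the same construction with $V=\emptyset$ and $\ell=0$.
Hence $\cM$ contains the assignment whenever $\phi$ is a max-min string.
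By \citet[Proposition 3]{hanin}, every continuous function on a compact subset of a Euclidean space is a uniform limit of max-min strings.
Therefore $\cM$ contains all forward assignments, and so all forward programs. \qed

\begin{thebibliography}{99}
\small

\bibitem[Babai et~al.(2003)]{babai}
L.~Babai, A.~G\'al, P.~Kimmel, and S.~Lokam.
Communication complexity of simultaneous messages.
\textit{SIAM Journal on Computing}, 33(1), 2003.

\bibitem[Balitskiy and Berdnikov(2020)]{balitskiy}
A.~Balitskiy and A.~Berdnikov.
Waist of maps measured via Urysohn width.
arXiv:2009.04558, 2020.

\bibitem[Burckel et~al.(2014)]{burckel}
S.~Burckel, E.~Gioan, and E.~Thom\'e.
Computation with no memory, and rearrangeable multicast networks.
\textit{Discrete Mathematics and Theoretical Computer Science}, 16(1), 2014.

\bibitem[Chu and Weinkove(2026)]{chu}
B.~Chu and B.~Weinkove.
The minimal width of neural networks and immersions of real projective space.
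arXiv:2610.20229, 2026.

\bibitem[Cooper et~al.(2026)]{cooper}
J.~Cooper, M.~Ma, J.~Mo, S.~Qiu, N.~Bastian, I.~Diakonikolas, and F.~Sala.
The effect of layer ordering in hybrid architectures.
arXiv:2610.18104, 2026.

\bibitem[DeVore et~al.(1989)]{devore}
R.~DeVore, R.~Howard, and C.~Micchelli.
Optimal nonlinear approximation.
\textit{Manuscripta Mathematica}, 63, 1989.

\bibitem[Elgot and Mezei(1965)]{elgot}
C.~Elgot and J.~Mezei.
On relations defined by generalized finite automata.
\textit{IBM Journal of Research and Development}, 9(1), 1965.

\bibitem[Hanin and Sellke(2017)]{hanin}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem[Hurewicz and Wallman(1941)]{hw}
W.~Hurewicz and H.~Wallman.
\textit{Dimension Theory}.
Princeton University Press, 1941.

\bibitem[Hwang(2023)]{hwang}
G.~Hwang.
Minimum width for deep, narrow MLP: A diffeomorphism approach.
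arXiv:2308.15873, 2023.

\bibitem[Johnson(2019)]{johnson}
J.~Johnson.
Deep, skinny neural networks are not universal approximators.
In \textit{ICLR}, 2019.

\bibitem[Kidger and Lyons(2020)]{kidger}
P.~Kidger and T.~Lyons.
Universal approximation with deep narrow networks.
In \textit{COLT}, 2020.

\bibitem[Kim et~al.(2024)]{kim}
N.~Kim, C.~Min, and S.~Park.
Minimum width for universal approximation using ReLU networks on compact domain.
In \textit{ICLR}, 2024.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
\textit{Neural Networks}, 6(6), 1993.

\bibitem[Miceli Barone et~al.(2017)]{barone}
A.~V. Miceli Barone, J.~Helcl, R.~Sennrich, B.~Haddow, and A.~Birch.
Deep architectures for neural machine translation.
arXiv:1707.07631, 2017.

\bibitem[Nisan and Wigderson(1993)]{nisan}
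N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
\textit{SIAM Journal on Computing}, 22(1), 1993.

\bibitem[Peters et~al.(2018)]{peters}
M.~Peters, M.~Neumann, M.~Iyyer, M.~Gardner, C.~Clark, K.~Lee, and L.~Zettlemoyer.
Deep contextualized word representations.
In \textit{NAACL}, 2018.

\bibitem[Schuster and Paliwal(1997)]{schuster}
M.~Schuster and K.~Paliwal.
Bidirectional recurrent neural networks.
\textit{IEEE Transactions on Signal Processing}, 45(11), 1997.

\bibitem[Song et~al.(2023)]{song}
C.~Song, G.~Hwang, J.~Lee, and M.~Kang.
Minimal width for universal property of deep RNN.
\textit{Journal of Machine Learning Research}, 24, 2023. arXiv:2211.13866.

\bibitem[Turek et~al.(2019)]{turek}
J.~Turek, S.~Jain, V.~Vo, M.~Capota, A.~Huth, and T.~Willke.
Approximating stacked and bidirectional recurrent architectures with the delayed recurrent neural network.
arXiv:1909.00021, 2019.

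\bibitem[Wu et~al.(2016)]{wu}
Y.~Wu, M.~Schuster, Z.~Chen, et~al.
Google's neural machine translation system: Bridging the gap between human and machine translation.
arXiv:1609.08144, 2016.

\end{thebibliography}

\end{document}
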